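\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Dissipative quadratizations of polynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A quadratization embeds a polynomial ODE system into a larger one whose right-hand side has degree at most two.
Cai and Pogudin proved that this can be done so that every dissipative equilibrium stays dissipative.
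Their construction may add exponentially many variables, and it uses a gain that must be tuned to the equilibria.

We show that if the right-hand side of a system in $n$ variables is computed with $s$ multiplications, then $s(s+2n+2)$ new variables suffice, whatever the degree and the number of monomials.
For rational input, the quadratic system is written down in polynomial time without locating any equilibrium.
It has no additional equilibria or periodic orbits, and at every equilibrium all the additional eigenvalues equal a prescribed number $-\lambda<0$.
We obtain nearly linear bounds for programs of small depth that also compute the Jacobian.
Conversely, some scalar equations need $s-2$ new variables, and exponentially many if the new variables must be monomials.
\end{abstract}

\section{Introduction}

A model given by polynomial ordinary differential equations (ODEs) can be rewritten in many ways by adding redundant variables.
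One use of this freedom is \emph{quadratization}, in which variables are added until every right-hand side has degree at most two.
For instance, setting $y=x^2$ gives
\[
x'=x-x^3\quad\to\quad
\begin{cases}x'=x-xy,\\ y'=2y-2y^2.\end{cases}
\]
Such a lifting always exists~\cite{Carothers,Kerner}.
It is used in model reduction, reaction network design and reachability analysis; see the survey~\cite{KP}.
The example also shows what can be lost.
The attracting equilibria $x=\pm1$ become two points on a whole line of equilibria $y=1$, and they no longer attract.

Cai and Pogudin~\cite[Theorem~1]{CP} proved that this loss can be avoided.
An equilibrium is called \emph{dissipative} if the eigenvalues of the Jacobian there have negative real parts, and their theorem says that every polynomial system has a quadratization which keeps all such equilibria dissipative.
The proof uses about $\prod_i(d_i+1)$ monomials, where $d_i$ is the degree of the system in $x_i$.
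It damps the relations among these monomials with a gain that is large enough for the given equilibria.
Their algorithm looks for fewer monomials by branch and bound, and it finds the gain by testing a supplied list of equilibria.
Cai and Zardini~\cite{CZ} have since optimized the gains for a fixed monomial lifting and one equilibrium.

The number of new variables has mostly been studied without regard to stability.
Hemery, Fages and Soliman~\cite{HFS} proved that minimizing it is NP-hard and conjectured that it can be exponential.
Bychkov and Pogudin~\cite[Proposition~1]{BP} gave a bound linear in the number of terms by allowing negative exponents, but such liftings are in general undefined on the coordinate hyperplanes.
Alauddin~\cite{Alauddin} showed that new variables other than monomials can help.

In this paper, we bound the size of a dissipativity-preserving quadratization by the cost of \emph{evaluating} the right-hand side.
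This cost can be exponentially smaller than the degree and the number of terms.
There are three results.
\begin{itemize}
\item A system in $n$ variables that is evaluated with $s$ multiplications has a dissipativity-preserving quadratization with at most $s(s+2n+2)$ new variables.
If a program of size $s$ and depth $\Delta$ also computes the Jacobian, then $O((n+s)\Delta^2)$ suffice.
For a system of degree $d$ listed by its monomials, $O(\beta\log d)$ suffice, where $\beta$ is the total bit length of the exponents.
\item These quadratizations need no tuning.
For any chosen $\lambda>0$, the characteristic polynomial at every equilibrium is multiplied by a power of $t+\lambda$.
Periodic orbits and asymptotically stable compact invariant sets are preserved too, which addresses a question in~\cite[Section~6]{CP}.
\item Some scalar equations need $s-2$ new variables for dissipativity, and more than $2^{s/2}-3$ in any monomial quadratization.
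The algorithm of~\cite{CP} returns only monomial quadratizations, so no improvement of its search can reach our bound.
\end{itemize}

Several ingredients are borrowed.
Subtracting relations from the right-hand side comes from~\cite{CP} and~\cite{KW}.
Replacing a constraint by a stable linear differential equation is Baumgarte's method~\cite{Baumgarte}.
Carrying an inverse matrix as a state is known as dynamic inversion~\cite{GM}.
The fact that high Taylor coefficients enter linearly is standard in algorithmic differentiation~\cite{GW}.
Behavior off the lifted variety also matters in the recent degree reduction for homogeneous systems in~\cite{SLL}, which uses the Veronese map.
The main step here is to close the equations at degree two with few variables while keeping the errors in triangular form.

Section~\ref{sec:prelim} defines triangular quadratizations and programs.
The main result, Theorem~\ref{thm:main}, is stated and proved in Section~\ref{sec:theory}.
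Lower bounds follow in Section~\ref{sec:lower}, the algorithm in Section~\ref{sec:alg}, and two case studies in Section~\ref{sec:cases}.
Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We fix a system
\begin{equation}\label{eq:main}
\bx'=\bp(\bx),\qquad \bx=(x_1,\ldots,x_n),\quad \bp\in\R[\bx]^n,
\end{equation}
and write $J(\cdot)$ for the Jacobian matrix. The first two definitions follow~\cite{CP}.

\begin{definition}[Quadratization]
A \emph{quadratization of order $m$} of~\eqref{eq:main} consists of new variables $\by=\bg(\bx)\in\R[\bx]^m$ and a system
\begin{equation}\label{eq:lift}
\bx'=\bq_1(\bx,\by),\qquad \by'=\bq_2(\bx,\by)
\end{equation}
of degree at most two such that $\bq_1(\bx,\bg(\bx))=\bp$ and $\bq_2(\bx,\bg(\bx))=J(\bg)\,\bp$.
It is \emph{monomial} if every $g_i$ is a monomial.
\end{definition}

We call $(\bx,\bg(\bx))$ the \emph{lift} of $\bx$.
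The lifts form an invariant variety $\Gamma$ of~\eqref{eq:lift}, on which the dynamics is a copy of~\eqref{eq:main}.
We put $\bq=(\bq_1,\bq_2)$ and denote by $\D$ the derivation of $\R[\bx,\by]$ given by $\D\bx=\bq_1$ and $\D\by=\bq_2$.

\begin{definition}[Dissipativity]
An equilibrium is \emph{dissipative} if all eigenvalues of the Jacobian at it have negative real parts.
A quadratization \emph{preserves dissipativity} if the lift of every dissipative equilibrium of~\eqref{eq:main} is dissipative for~\eqref{eq:lift}.
\end{definition}

We will obtain this property from an algebraic condition that does not refer to equilibria.

\begin{definition}[Triangular quadratization]
Let $\lambda>0$. A quadratization of order $m$ is \emph{$\lambda$-triangular} if the ideal $\langle\by-\bg(\bx)\rangle$ has generators $z_1,\ldots,z_m$, called \emph{defects}, such that
\begin{equation}\label{eq:tri}
(\D+\lambda)z_i\in\langle z_1,\ldots,z_{i-1}\rangle\qquad\text{for }1\leqslant i\leqslant m.
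\end{equation}
\end{definition}

\begin{example}[Tuned and triangular quadratizations]
Consider the equation $x'=-x(x-a)(x-2a)$ with $a>0$.
Its quadratization in~\cite[Section~4.2]{CP} has the additional eigenvalue $4a^2-\lambda$ at $x=2a$, so the gain $\lambda$ must exceed $4a^2$.
Take instead $y_1=x^2$ and $y_2=x^3$, put $\ell=-y_2+3ay_1-2a^2x$, and set
\[
x'=\ell,\qquad y_1'=2x\ell-\lambda z_1,\qquad y_2'=3y_1\ell-\lambda z_2,
\]
where $z_1=y_1-x^2$ and $z_2=y_2-xy_1$.
Then $(\D+\lambda)z_1=0$ and $(\D+\lambda)z_2=(2\ell+\lambda x)z_1$.
This quadratization is $\lambda$-triangular for all $a$ and all $\lambda>0$.
\end{example}

\begin{definition}[Program]
A \emph{program of size $s$} is a sequence of $k=n+s$ \emph{values}: the \emph{inputs} $v_i=x_i$ for $i\leqslant n$, and the \emph{gates}
\[
v_j=\Phi_j(v_1,\ldots,v_{j-1}),\qquad \deg\Phi_j\leqslant2,\qquad n<j\leqslant k.
\]
It \emph{computes} every polynomial in $\bx$ that is an affine function of its values.

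Let $l\prec j$ be the transitive closure of the relation ``$v_l$ occurs in $\Phi_j$''.
A pair with $l\prec j$ is a \emph{dependency}.
Inputs have depth $0$, and the depth of a gate is the least positive integer exceeding the depths of the values occurring in it.
The \emph{depth} of the program is the largest depth of a value.
\end{definition}

An arithmetic circuit with $s$ multiplications, and with any number of additions and multiplications by constants, is a program of size $s$.
The number $\nu$ of dependencies satisfies $\nu\leqslant ns+s(s-1)/2$.

\begin{example}[Chebyshev polynomials]\label{ex:cheb}
The gates $v_{j+1}=2v_j^2-1$, starting from $v_1=x$, compute the Chebyshev polynomial $T_{2^s}(x)$ with size and depth $s$.
This polynomial has degree $2^s$ and $2^{s-1}+1$ nonzero terms.
\end{example}

\section{Existence of small dissipativity-preserving quadratizations}\label{sec:theory}

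\begin{theorem}\label{thm:main}
Let $\lambda>0$, and let $\bp$ be computed by a program of size $s$ with $\nu$ dependencies.
\begin{enumerate}[label=(\roman*)]
\item System~\eqref{eq:main} has a $\lambda$-triangular quadratization of order
\[
m=3s+2\nu\leqslant s(s+2n+2).
\]
\item If the program has depth $\Delta\geqslant1$ and also computes all entries of $J(\bp)$, then there is a $\lambda$-triangular quadratization of order
\[
m\leqslant 2n\Delta+s\Delta(2\Delta+1).
\]
\end{enumerate}
In both cases, the equilibria of~\eqref{eq:lift} are exactly the lifts of the equilibria of~\eqref{eq:main}, and at each of them
\begin{equation}\label{eq:charpoly}
\det(tI-J(\bq))=(t+\lambda)^m\det(tI-J(\bp)).
\end{equation}
In particular, these quadratizations preserve dissipativity.
\end{theorem}

\begin{remark}
Every $\bp$ has a program, so the theorem contains~\cite[Theorem~1]{CP}.
It also extends~\cite[Remark~1]{CP} from finite sets of equilibria to all of them.
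Adding the partial derivatives of every gate gives a program of size $(n+1)s$ and the same depth that computes $J(\bp)$.
So part~(ii) gives order $O(ns\Delta^2)$ with no assumption on the Jacobian.
\end{remark}

\begin{corollary}\label{cor:sparse}
Let $\bp$ have total degree $d\geqslant2$.
Let $\beta$ be the sum of the binary lengths of the nonzero exponents, taken over the distinct monomials of $\bp$.
Then, for every $\lambda>0$, there is a $\lambda$-triangular quadratization of order at most $18\beta\lceil\log_2d\rceil$.
\end{corollary}

\begin{proof}
We use separate gates for each monomial.
Suppose that it has $\kappa\geqslant1$ variables, with exponents of binary lengths $\beta_1,\ldots,\beta_\kappa$.
Compute the $i$-th power by the binary method with at most $2(\beta_i-1)\leqslant2\log_2d$ gates.
Then multiply the powers along a balanced tree with $\kappa-1$ gates.
This involves at most $2\sum_i\beta_i$ inputs and gates.
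Since $\kappa\leqslant d$, each of them precedes at most $3\lceil\log_2d\rceil$ gates of this monomial under $\prec$.
Hence $s\leqslant2\beta$ and $\nu\leqslant6\beta\lceil\log_2d\rceil$, and Theorem~\ref{thm:main}(i) applies.
\qed
\end{proof}

The proof of Theorem~\ref{thm:main} has three parts.
Proposition~\ref{prop:dyn} derives the dynamical statements from triangularity, and Propositions~\ref{prop:general} and~\ref{prop:shallow} give the two constructions.

\begin{proposition}\label{prop:dyn}
Every $\lambda$-triangular quadratization of order $m$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item A solution of~\eqref{eq:lift} that is defined and bounded for $t\geqslant0$ satisfies $\|\by-\bg(\bx)\|=O((1+t)^me^{-\lambda t})$.
A solution that is defined and bounded for $t\leqslant0$ lies in $\Gamma$.
\item The equilibria of~\eqref{eq:lift} are the lifts of those of~\eqref{eq:main}, and~\eqref{eq:charpoly} holds at each of them.
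\item The periodic orbits of~\eqref{eq:lift} are the lifts of those of~\eqref{eq:main}.
The lift of an orbit of period $T$ has the original Floquet multipliers and $m$ more, all equal to $e^{-\lambda T}$.
\item A compact invariant set of~\eqref{eq:main} is asymptotically stable if and only if its lift is asymptotically stable in $\R^{n+m}$.
\end{enumerate}
\end{proposition}

For~(d) we use a classical criterion (cf.~\cite{BS}), whose short proof we include.

\begin{lemma}\label{lem:attr}
A nonempty compact invariant set $S$ of a polynomial system is asymptotically stable if and only if it has a compact neighborhood $W$ such that every solution that stays in $W$ for all $t\leqslant0$ lies in $S$.
\end{lemma}

\begin{proof}
Let $\varphi_t$ be the flow.
If $S$ is asymptotically stable, take $W$ in its basin.
By stability and compactness, $\varphi_t(W)$ tends to $S$ uniformly.
A point whose past lies in $W$ belongs to $\varphi_t(W)$ for all $t\geqslant0$, and hence to $S$.

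Conversely, let $W$ be as stated and suppose that $S$ is not stable.
Then there are $\varepsilon>0$, with the closed $\varepsilon$-neighborhood of $S$ inside $W$, and points $\bu_j\to S$ whose orbits first reach distance $\varepsilon$ at times $t_j$.
Invariance of $S$ and continuous dependence give $t_j\to\infty$.
A limit point of $\varphi_{t_j}(\bu_j)$ is then outside $S$ and has its past in $W$, a contradiction.
So $S$ is stable, and orbits starting near it stay in $W$.
Their $\omega$-limit sets consist of complete orbits in $W$, and thus lie in $S$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:dyn}]
By~\eqref{eq:tri}, we have $\D\bz=(N-\lambda I)\bz$ for a strictly lower triangular polynomial matrix $N$.
Hence, along any solution,
\begin{equation}\label{eq:z}
\bz(t)=e^{-\lambda(t-t_0)}\,U(t,t_0)\,\bz(t_0),
\end{equation}
where $\partial_tU=NU$ and $U(t_0,t_0)=I$.
The matrix $U$ is lower triangular with unit diagonal.
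Any product of $m$ values of $N$ vanishes, so the Picard series for $U$ terminates.
If $\|N\|\leqslant c$ on $[t_0,t]$, this gives $\|U\|\leqslant\sum_{j\leqslant m}c^j(t-t_0)^j/j!$.
Also, $\by-\bg(\bx)=C\bz$ for a polynomial matrix $C$.
Taking $t_0=0$ proves the first claim in~(a), and letting $t_0\to-\infty$ proves the second.

In particular, all equilibria and periodic orbits lie in $\Gamma$.
At a point of $\Gamma$, put $Z=J(\bz)$.
Differentiating $\by-\bg=C\bz$ shows that $Z$ has rank $m$, so its kernel is the tangent space of $\Gamma$.
At an equilibrium, differentiating $\D\bz=(N-\lambda I)\bz$ gives
\[
Z\,J(\bq)=(N-\lambda I)\,Z.
\]
Thus $J(\bq)$ acts on the quotient by the tangent space as $N-\lambda I$.
On the tangent space it is conjugate to $J(\bp)$. This proves~(b).
At a point of period $T$, differentiating~\eqref{eq:z} with respect to the initial point gives $Z\,J(\varphi_T)=e^{-\lambda T}U(T,0)Z$, and~(c) follows in the same way.

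For~(d), let $S$ be asymptotically stable and take $W$ from Lemma~\ref{lem:attr}.
Let $W_1$ be a closed ball containing $\bg(W)$ in its interior.
By~(a), a solution whose past is in $W\times W_1$ lies in $\Gamma$, and so it lies in the lift of $S$.
The lemma shows that this lift is asymptotically stable.
The converse follows by restriction to $\Gamma$.
\qed
\end{proof}

In both constructions we first write down the quadratic system and only then identify the new variables, using the next lemma.

\begin{lemma}\label{lem:recog}
Let~\eqref{eq:lift} be any system of degree at most two.
Let $z_1,\ldots,z_m$ satisfy~\eqref{eq:tri} and generate an ideal of the form
\[
\mathcal I=\langle\, y_i-f_i(\bx,y_1,\ldots,y_{i-1})\mid 1\leqslant i\leqslant m\,\rangle.
\]
If $\bq_1\equiv\bp \pmod{\mathcal I}$, then~\eqref{eq:lift} is a $\lambda$-triangular quadratization of~\eqref{eq:main} with the new variables $g_i=f_i(\bx,g_1,\ldots,g_{i-1})$.
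\end{lemma}

\begin{proof}
Successive substitution gives $\mathcal I=\langle\by-\bg(\bx)\rangle$.
By~\eqref{eq:tri} and the Leibniz rule, $\D\mathcal I\subseteq\mathcal I$.
So $\mathcal I$ contains the entries of $\D(\by-\bg)=\bq_2-J(\bg)\bq_1$, as well as those of $\bq_1-\bp$.
It remains to substitute $\by=\bg(\bx)$.
\qed
\end{proof}

If all the $f_i$ have degree at most two, we call the quadratization \emph{quadratically generated}.
The inner-quadratic quadratizations of~\cite{CP} are the case where each $f_i$ is a product of two variables, which forces the $g_i$ to be monomials.

\begin{proposition}\label{prop:general}
If $\bp$ is computed by a program of size $s$ with $\nu$ dependencies, then, for every $\lambda>0$, system~\eqref{eq:main} has a quadratically generated $\lambda$-triangular quadratization of order $3s+2\nu$.
\end{proposition}

The idea is to track the values $\bv$ together with $\bw=\bv'$ and $\ba=\bv''$.
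Differentiating the gate equations three times gives a triangular linear system for $\ba'$ whose right-hand side is \emph{linear} in $\ba$.
Two matrices of new variables are then enough to solve this system, and their own derivatives are quadratic.
Appendix~\ref{app} writes out a small instance.

\begin{proof}
\emph{Notation.}
Put $\Phi_i=0$ for $i\leqslant n$, and regard $\Phi=(\Phi_1,\ldots,\Phi_k)$ as a map of $k$ independent variables $\bv$.
Write its Jacobian as $A=A_0+B(\bv)$, with $A_0$ constant and $B$ linear, and put $M=I-A$.
Symmetry of second derivatives gives
\begin{equation}\label{eq:sym}
B(\bw)\ba=B(\ba)\bw\qquad\text{for all vectors }\bw,\ba.
\end{equation}
Choose a constant $k\times k$ matrix $E$ and a constant vector $\bc$, both zero in the last $s$ rows, such that $(E\bv+\bc)_i$ evaluates to $p_i$ on the values of the program for $i\leqslant n$.

Let $\mathcal N$ be the set of $k\times k$ matrices whose $(j,l)$ entry is zero unless $l\prec j$.
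These matrices are strictly lower triangular, and their first $n$ rows vanish.
The set $\mathcal N$ contains $A$ and all values of $B$.
It is closed under products because $\prec$ is transitive.

\smallskip\noindent\emph{The system.}
The $3s+2\nu$ new variables are $v_j,w_j,a_j$ for $n<j\leqslant k$, and $G_{jl},H_{jl}$ for $l\prec j$.
We collect the latter into matrices $G\in I+\mathcal N$ and $H\in\mathcal N$.
We complete $\bv,\bw,\ba$ to vectors of length $k$ by the abbreviations
\begin{equation}\label{eq:abbr}
v_i=x_i,\qquad w_i=(E\bv+\bc)_i,\qquad a_i=(E\bw)_i\qquad(i\leqslant n).
\end{equation}
All their entries are affine in the variables.
Define, for $j>n$,
\begin{equation}\label{eq:h}
h_j=v_j-\Phi_j(\bv),\qquad \dot h_j=(M\bw)_j,\qquad \ddot h_j=(M\ba-B(\bw)\bw)_j,
\end{equation}
where for now the dots are only labels. Define also
\begin{equation}\label{eq:KL}
K=MG-I\in\mathcal N,\qquad L=MH-B(\bw)\in\mathcal N.
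\end{equation}
Let $r_j=3\lambda\ddot h_j+3\lambda^2\dot h_j+\lambda^3h_j$ for $j>n$, and $r_i=0$ for $i\leqslant n$.
All these polynomials have degree at most two.
The quadratic system is
\begin{equation}\label{eq:system}
\begin{gathered}
\bv'=\bw,\qquad \bw'=\ba,\qquad \ba'=3H\ba+GE\ba-\br,\\
G'=HG-\lambda K,\qquad H'=H^2+GB(\ba)-\lambda L.
\end{gathered}
\end{equation}
The last two right-hand sides lie in $\mathcal N$, as they must.
The first $n$ rows of the equations for $\bw$ and $\ba$ are not imposed, but they hold automatically.
Indeed, \eqref{eq:abbr} gives $\D w_i=(E\bw)_i=a_i$ and then $\D a_i=(E\ba)_i$, which is the $i$-th entry of $3H\ba+GE\ba-\br$.

\smallskip\noindent\emph{The ideal.}
Order the new variables as follows: the $v_j$, the $w_j$, the $a_j$ (each by increasing $j$), the rows of $G$, and the rows of $H$.
The matrix $A$ is strictly lower triangular.
So $h_j,\dot h_j,\ddot h_j,K_{jl},L_{jl}$ are, respectively, $v_j,w_j,a_j,G_{jl},H_{jl}$ minus a polynomial of degree at most two in $\bx$ and earlier variables.
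They generate an ideal $\mathcal I$ of the form required in Lemma~\ref{lem:recog}.
Modulo $\mathcal I$, the $v_j$ are the values of the program, so $\D x_i=w_i\equiv p_i$.

\smallskip\noindent\emph{The matrix defects.}
Using $\D M=-B(\bw)$ and $\D B(\bw)=B(\ba)$, we get
\begin{align*}
\D K&=-B(\bw)G+MHG-\lambda MK=LG-\lambda MK,\\
\D L&=-B(\bw)H+MH^2+MGB(\ba)-\lambda ML-B(\ba)\\
&=LH+KB(\ba)-\lambda ML.
\end{align*}
Since $M=I-A$, this means
\begin{equation}\label{eq:KLtri}
\begin{aligned}
(\D+\lambda)L&=LH+KB(\ba)+\lambda AL,\\
(\D+\lambda)K&=L+L(G-I)+\lambda AK.
\end{aligned}
\end{equation}
Each matrix product here has two strictly lower triangular factors.
Its $(j,l)$ entry therefore involves only entries of the factors that are closer to the diagonal than $(j,l)$.
List the $L_{jl}$ and $K_{jl}$ by increasing $j-l$, with each $L_{jl}$ before $K_{jl}$.
By~\eqref{eq:KLtri}, this list satisfies~\eqref{eq:tri}.

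\smallskip\noindent\emph{The gate defects.}
We have $\D h_j=\dot h_j$ and $\D\dot h_j=\ddot h_j$.
By~\eqref{eq:sym}, \eqref{eq:KL} and~\eqref{eq:system},
\[
\D\bigl(M\ba-B(\bw)\bw\bigr)=M\,\D\ba-3B(\bw)\ba=3L\ba+(I+K)E\ba-\br+A\br.
\]
For $j>n$ we have $(E\ba)_j=0$ and $(\D+\lambda)^3h_j=\D^3h_j+r_j$. Hence
\[
(\D+\lambda)^3h_j=(3L\ba+KE\ba)_j+\sum_{n<l<j}A_{jl}\,r_l.
\]
The right-hand side lies in the ideal generated by the entries of $K$ and $L$ and by the $h_l,\dot h_l,\ddot h_l$ with $l<j$.
We continue the list of defects with
\[
(\D+\lambda)^2h_j,\qquad(\D+\lambda)h_j,\qquad h_j\qquad\text{for }j=n+1,\ldots,k.
\]
Each triple has the same linear span as $h_j,\dot h_j,\ddot h_j$.
So the full list has $3s+2\nu$ elements, generates $\mathcal I$, and satisfies~\eqref{eq:tri}.
Lemma~\ref{lem:recog} completes the proof.
\qed
\end{proof}

\begin{proposition}\label{prop:shallow}
If $\bp$ and $J(\bp)$ are computed by a program of size $s$ and depth $\Delta\geqslant1$, then, for every $\lambda>0$, system~\eqref{eq:main} has a $\lambda$-triangular quadratization of order at most $2n\Delta+s\Delta(2\Delta+1)$.
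\end{proposition}

Here we avoid the matrices $G$ and $H$.
Each layer of gates uses up one time derivative of the layers below it, so we keep $2\Delta$ derivatives of $\bx$ in the state.

\begin{proof}
\emph{A higher-order equation.}
Let $\bx^{(0)}=\bx,\bx^{(1)},\bx^{(2)},\ldots$ be vectors of indeterminates, and let $\delta$ be the derivation with $\delta\bx^{(\rho)}=\bx^{(\rho+1)}$.
Put $\be=\bx^{(1)}-\bp(\bx)$ and define $\Theta$ by
\[
(\delta+\lambda)^{2\Delta}\be=\bx^{(2\Delta+1)}-\Theta.
\]
Then $\Theta$ is a linear combination of $\bx^{(1)},\ldots,\bx^{(2\Delta)}$ and of the $\delta^j\bp$ with $j\leqslant2\Delta$.

In each monomial of $\delta^j\bp$, the superscripts add up to $j$.
So, for $j\leqslant2\Delta$, at most one factor has superscript greater than $\Delta$.
Induction on $j$ shows that the Jacobian of $\delta^j\bp$ with respect to $\bx^{(\rho)}$ is $\binom j\rho\delta^{j-\rho}J(\bp)$ for $\rho\leqslant j$.
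Let $\pi$ be the substitution that sets $\bx^{(\rho)}=0$ for all $\rho>\Delta$. Then
\begin{equation}\label{eq:half}
\delta^j\bp=\pi(\delta^j\bp)+\sum_{\Delta<\rho\leqslant j}\binom j\rho\,\pi\bigl(\delta^{j-\rho}J(\bp)\bigr)\,\bx^{(\rho)}\qquad(j\leqslant2\Delta).
\end{equation}

Consider the $s(2\Delta+1)$ polynomials $\omega_\alpha=\pi(\delta^jv_i)$, indexed by the pairs $\alpha=(i,j)$ with $v_i$ a gate and $0\leqslant j\leqslant2\Delta$.
Let the \emph{level} $\ell_\alpha\in\{1,\ldots,\Delta\}$ be the depth of $v_i$.
By the Leibniz rule, $\omega_\alpha$ is a polynomial $\Psi_\alpha$ of degree at most two in $\bx^{(0)},\ldots,\bx^{(\Delta)}$ and the $\omega$'s of lower level.
Both $\bp$ and $J(\bp)$ are affine in the values of the program.
So~\eqref{eq:half} expresses $\Theta$ as a vector $\widetilde\Theta$ of polynomials of degree at most two in $\bx^{(0)},\ldots,\bx^{(2\Delta)}$ and the $\omega_\alpha$.

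\smallskip\noindent\emph{The system.}
Introduce indeterminates $y_\alpha^{(\rho)}$ with $\delta y_\alpha^{(\rho)}=y_\alpha^{(\rho+1)}$.
From now on, $\Psi_\alpha$ and $\widetilde\Theta$ are evaluated at the $y^{(0)}$'s in place of the $\omega$'s.
Put $b_\alpha=y_\alpha^{(0)}-\Psi_\alpha$ and $\kappa_\alpha=\Delta-\ell_\alpha+1$.
The new variables are
\[
\bx^{(1)},\ldots,\bx^{(2\Delta)}\qquad\text{and}\qquad y_\alpha^{(0)},\ldots,y_\alpha^{(\kappa_\alpha-1)}\quad\text{for all }\alpha.
\]
There are at most $2n\Delta+s\Delta(2\Delta+1)$ of them.
We call $\bx^{(2\Delta)}$ and the $y_\alpha^{(\kappa_\alpha-1)}$ the \emph{top} variables.
Define $\Theta_\alpha$ by
\[
(\delta+\lambda)^{\kappa_\alpha}b_\alpha=y_\alpha^{(\kappa_\alpha)}-\Theta_\alpha.
\]
It has degree at most two.
It involves only state variables, since $\Delta+\kappa_\alpha\leqslant2\Delta$, and since $\kappa_\alpha\leqslant\kappa_\gamma-1$ whenever $\ell_\gamma<\ell_\alpha$.
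Let $\D$ agree with $\delta$ on the state variables that are not top, and set
\[
\D\bx^{(2\Delta)}=\widetilde\Theta,\qquad \D y_\alpha^{(\kappa_\alpha-1)}=\Theta_\alpha.
\]
This defines a quadratic system.

\smallskip\noindent\emph{The defects.}
By the same inequalities, $(\delta+\lambda)^jb_\alpha$ contains no top variable for $j<\kappa_\alpha-1$.
For $j=\kappa_\alpha-1$ it contains only its own top variable, as a linear term with coefficient one.
The same holds for $(\delta+\lambda)^je_i$, with $2\Delta$ in place of $\kappa_\alpha$.
So we may replace $\delta$ by $\D$ in these expressions, and one more differentiation gives
\[
(\D+\lambda)^{\kappa_\alpha}b_\alpha=0,\qquad(\D+\lambda)^{2\Delta}\be=\widetilde\Theta-\Theta.
\]
The entries of $\widetilde\Theta-\Theta$ lie in the ideal generated by the $b_\alpha$, because $y_\alpha^{(0)}\equiv\omega_\alpha$ modulo this ideal.

List first the $(\D+\lambda)^jb_\alpha$ with $0\leqslant j<\kappa_\alpha$, and then the $(\D+\lambda)^je_i$ with $0\leqslant j<2\Delta$, in each case by decreasing $j$.
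This list satisfies~\eqref{eq:tri}.
Order the new variables with the $\bx^{(\rho)}$ first, by increasing $\rho$, followed by the $y_\alpha^{(\rho)}$, by increasing level and then increasing $\rho$.
The listed polynomials are then $y_\alpha^{(j)}$ and $x_i^{(j+1)}$, respectively, minus polynomials in $\bx$ and earlier variables.
Finally, $\D\bx-\bp=\be$ has its entries in the list.
So Lemma~\ref{lem:recog} applies.
\qed
\end{proof}

Propositions~\ref{prop:general} and~\ref{prop:shallow}, together with Proposition~\ref{prop:dyn}(b), prove Theorem~\ref{thm:main}.

\section{Lower bounds}\label{sec:lower}

The next theorem shows that the order cannot be sublinear in $s$ and that monomials do not suffice.
It also shows that preserving dissipativity can cost arbitrarily many variables, even in the plane.

\begin{theorem}\label{thm:lower}
Let $n,\Delta,d$ be positive integers.
\begin{enumerate}[label=(\roman*)]
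\item The system $x_i'=T_{2^\Delta}(x_i)$, $1\leqslant i\leqslant n$, has a program of depth $\Delta$ and size $s=n\Delta$, or size $2s$ with the Jacobian.
Each of its dissipativity-preserving quadratizations has order at least $s-2n$.
\item For $n=1$, each monomial quadratization of this system has order greater than $2^{s/2}-3$.
\item The real planar system $\zeta'=\zeta(1-\zeta^d)$, where $\zeta=x_1+\mathrm{i}x_2$, has a quadratization of order two.
Each of its dissipativity-preserving quadratizations has order at least $\log_2d-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
At a dissipative equilibrium of~\eqref{eq:lift} the Jacobian is invertible, so the equilibrium is an isolated complex zero of $\bq$.
By B\'ezout's inequality~\cite[Section~12.3]{Fulton}, $n+m$ polynomials of degree at most two in $n+m$ variables have at most $2^{n+m}$ isolated common zeros.

(i) Use Example~\ref{ex:cheb} in each coordinate.
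The Jacobian needs one more gate for the derivative of each gate.
The polynomial $T_{2^\Delta}$ has $2^\Delta$ simple real roots, and its derivative is negative at half of them.
So the system has $2^{n(\Delta-1)}$ dissipative equilibria, and $n+m\geqslant n(\Delta-1)$.

(ii) Each of the $2^{s-1}+1$ monomials of $T_{2^s}$ must be a product of two of $1,x,g_1,\ldots,g_m$.
Thus $(m+2)(m+3)/2>2^{s-1}$.

(iii) With $\eta=\zeta^d$ we have $\zeta'=\zeta(1-\eta)$ and $\eta'=d\eta(1-\eta)$, so the real and imaginary parts of $\eta$ give a quadratization.
Each $d$-th root of unity is an equilibrium with Jacobian $-dI$. Hence $2^{2+m}\geqslant d$.
\qed
\end{proof}

For $\Delta\geqslant3$ we have $s-2n\geqslant s/3$.
So Theorem~\ref{thm:main}(ii) is optimal in the worst case up to a factor $O(\Delta^2)$.
For scalar equations of size $s$, the worst-case order lies between $s-2$ and $s(s+4)$.

\begin{remark}
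Among quadratically generated quadratizations, the bound is optimal up to squaring for \emph{every} system.
Indeed, such a quadratization of order $m_0$, dissipative or not, gives a program of size $m_0+n$ whose gates are the $g_i$ and the entries of $\bq_1$.
Theorem~\ref{thm:main}(i), applied to a smallest program, therefore gives order at most $(m_0+n)(m_0+3n+2)$.
\end{remark}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} follows the proof of Proposition~\ref{prop:general}.
Unlike~\cite[Algorithm~2]{CP}, it involves no search and takes no equilibria as input.

\begin{algorithm}[ht]
\caption{Computing a triangular quadratization}\label{alg}
\begin{description}
\item[Input] a program for $\bp$, its output map $E\bv+\bc$, and a number $\lambda>0$.
\item[Output] a $\lambda$-triangular quadratization, with $\bg$ given by a program.
\end{description}
\begin{enumerate}[label=\textbf{(Step~\arabic*)},leftmargin=*,align=left]
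\item Compute the relation $\prec$, the matrix $A_0$ and the linear map $B$.
\item Form the abbreviations~\eqref{eq:abbr} and the polynomials~\eqref{eq:h} and~\eqref{eq:KL}.
\item Solve each of these polynomials for its last variable to obtain a program for $\bg$.
\item \textbf{Return} this program and system~\eqref{eq:system}.
\end{enumerate}
\end{algorithm}

\begin{proposition}
Algorithm~\ref{alg} is correct.
For rational input, it runs in time polynomial in $n$ and the bit size of the input.
\end{proposition}

\begin{proof}
Correctness is Proposition~\ref{prop:general}.
Apart from one transitive closure, the algorithm performs a fixed number of operations on matrices and vectors of size $k$.
Their entries are polynomials of degree at most two in $O(k^2)$ variables.
Each output coefficient is a sum of polynomially many terms, each a product of a bounded number of input numbers and small integers.
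\qed
\end{proof}

The output coefficients are polynomials in the coefficients of the program and in $\lambda$.
So one run serves a whole parametric family, including the parameter values at which equilibria appear or merge.

\section{Case studies}\label{sec:cases}

\subsection{Polynomial networks}

Let $\bp$ be a feedforward network with $n=10$ inputs and outputs, ten hidden layers of width ten, and activation $u\mapsto u^2$.
This is a program of size $s=100$.
Theorem~\ref{thm:main}(i) gives a dissipativity-preserving quadratization of order at most $12\,200$ for all weights and biases.

If all weights and biases are positive, $\bp$ contains all $\binom{1034}{10}>10^{23}$ monomials of degree at most $1024$.
The construction in the proof of~\cite[Theorem~1]{CP} then uses more than $10^{30}$ variables.
By the counting in Theorem~\ref{thm:lower}(ii), every monomial quadratization needs more than $10^{11}$.

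\subsection{A sparse family}

The system
\[
x_i'=x_{i+1}^2+\prod_{j=1}^nx_j^2,\qquad 1\leqslant i\leqslant n,\quad x_{n+1}=x_1,
\]
was proposed in~\cite[Conjecture~1]{HFS} as one that needs exponentially many new variables.
For $n\geqslant2$ it has $\beta=4n$ and $d=2n$.
By Corollary~\ref{cor:sparse}, $O(n\log n)$ polynomial new variables suffice, even with all the properties in Proposition~\ref{prop:dyn}.

\section{Conclusions}\label{sec:concl}

Dissipativity can be preserved with a number of new variables that is at most quadratic in the dimension and the cost of evaluating the system.
The same explicit quadratic system works at all equilibria, with a transverse decay rate chosen in advance.

The gap between the linear lower bound and the quadratic upper bound for deep programs remains open.
The constants are not optimized, and on small systems the search in~\cite{CP} finds smaller quadratizations.
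Finally, Proposition~\ref{prop:dyn} concerns bounded solutions and neighborhoods of compact sets.
It does not rule out that a solution starting off $\Gamma$ escapes to infinity, and it gives no estimate of the basins of attraction in the lifted space.

\appendix
\section{A worked instance of Proposition~\ref{prop:general}}\label{app}

Take $x'=x^4$ with the gates $v_2=x^2$ and $v_3=v_2^2$, so that $s=2$ and $\nu=3$.
Then $\bw=(v_3,w_2,w_3)$, $\ba=(w_3,a_2,a_3)$ and $E\ba=(a_3,0,0)$.
The twelve relations are
\begin{align*}
h_2&=v_2-x^2,&\dot h_2&=w_2-2xv_3,&\ddot h_2&=a_2-2xw_3-2v_3^2,\\
h_3&=v_3-v_2^2,&\dot h_3&=w_3-2v_2w_2,&\ddot h_3&=a_3-2v_2a_2-2w_2^2,\\
K_{21}&=G_{21}-2x,&K_{32}&=G_{32}-2v_2,&K_{31}&=G_{31}-2v_2G_{21},\\
L_{21}&=H_{21}-2v_3,&L_{32}&=H_{32}-2w_2,&L_{31}&=H_{31}-2v_2H_{21}.
\end{align*}
System~\eqref{eq:system} consists of $x'=v_3$, the equations $v_j'=w_j$ and $w_j'=a_j$ for $j=2,3$, and
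\begin{align*}
a_2'&=3H_{21}w_3+G_{21}a_3-r_2,&a_3'&=3H_{31}w_3+3H_{32}a_2+G_{31}a_3-r_3,\\
G_{21}'&=H_{21}-\lambda K_{21},&H_{21}'&=2w_3-\lambda L_{21},\\
G_{32}'&=H_{32}-\lambda K_{32},&H_{32}'&=2a_2-\lambda L_{32},\\
G_{31}'&=H_{31}+H_{32}G_{21}-\lambda K_{31},&H_{31}'&=H_{32}H_{21}+2G_{32}w_3-\lambda L_{31}.
\end{align*}
On $\Gamma$ we have $w_3=4x^7$, $a_2=10x^8$, $a_3=28x^{10}$, $G_{31}=4x^3$, $H_{31}=4x^6$ and $H_{32}=4x^5$.
The equation for $a_3$ reads $280x^{13}=(48+120+112)x^{13}$.
Off $\Gamma$, one finds for example
\[
(\D+\lambda)L_{31}=H_{21}L_{32}+2w_3K_{32}+2\lambda v_2L_{21},
\]
which involves only earlier defects, in agreement with~\eqref{eq:KLtri}.

\end{document}
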